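# The Price of Estimating the Positive Set when Verifying the Selected Completely at Random Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive-unlabeled (PU) learning only some positive instances carry a label, and many algorithms assume that these are selected completely at random (SCAR). Teisseyre, Furmańczyk and Mielniczuk test this assumption by estimating the set of positive observations and redrawing the labels inside it. Their guarantee covers every test statistic, but requires the true positive set. In this work, we determine how much of it an estimator can retain. The *price* is the smallest $\kappa$ such that, with the best estimator, the type I error is at most $\kappa\alpha$ for all statistics and all levels $\alpha$. We condition on the features and take the labeling frequency $c$ as known. For linearly separable classes in $\mathbb R^d$, $d\ge2$, the worst-case price for $n$ observations is $n^{\lfloor d/2\rfloor}$ up to logarithmic factors. For any family of separating sets, it is either bounded or at least of order $n/\log^2n$. For the logistic model, under moment conditions, the asymptotic price is an explicit determinant between $(1+\sqrt{1-c})^d$ and $2^d$. Finally, in the original algorithm with iid data and known class prior, every estimator has type I error tending to one for some sequence of statistics and of linearly separable distributions in the plane.

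## 1 Introduction

Positive-unlabeled data arise when some positive cases are reported and the status of all other cases is unknown [1, 2]. The simplest methods for such data rely on the SCAR assumption, under which all positive cases are equally likely to be labeled. The weaker Selected at Random (SAR) assumption lets this probability depend on the features, but leads to more demanding algorithms.

To choose between the two, Teisseyre, Furmańczyk and Mielniczuk [3] proposed a resampling test. It estimates the positive set, generates SCAR labels inside the estimate, and compares them with the observed labels. Its attraction is that the user may choose any test statistic. Theorem 1 of [3] gives type I error control for all statistics when the estimate is the true positive set, and the authors leave other estimators of this set for future work. This raises the question of how close any estimator can come to the idealized guarantee.

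A related problem is known in goodness-of-fit testing. Barber and Janson [4] show by example that the parametric bootstrap can fail for arbitrary statistics. They, and later Bhaduri et al. [5], restore approximate validity in parametric models by changing the resampling distribution. In adaptive data analysis, p-values are corrected by factors based on max-information [6] or maximal leakage [7]. These works analyze given procedures. To our knowledge, no lower bound over all estimators of the positive set is available.

In this work, we prove such bounds and construct estimators that match them (Table 1). One might expect well-separated classes to be the easy case. In fact, the asymptotic price is finite for the logistic model, whereas for linearly separable classes the worst-case price grows polynomially with the sample size.

**Table 1.** Optimal inflation of the type I error for known $c$ and fixed $d$. The first three rows refer to the worst configuration of features.

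| Model for the true class | Price | Result |
|---|---|---|
| Separable, star number $\mathfrak s<\infty$ | at most $c^{-\mathfrak s}$, sharp in the limit for orthants if $c\ge1/2$ | Theorem 1 |
| Separable, $\mathfrak s=\infty$ | at least of order $n/\log^2 n$ | Theorem 1 |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $n^{\lfloor d/2\rfloor}$ up to logarithms | Theorem 2 |
| Logistic, under Assumption 1 | asymptotically $\det(I+D_\theta)$ | Theorem 4 |

The lower bounds concern validity for all statistics, and the statistics that witness them depend on the true distribution. They do not say that a particular statistic must fail, nor do they cover other resampling schemes.

## 2 Background

### 2.1 Positive-unlabeled learning

Except in Theorem 3, the features $x_1,\dots,x_n$ are fixed, with repetitions allowed. The classes $Y_i$ are independent with $P(Y_i=1)=y(x_i)$. Under SCAR, each positive observation is labeled ($S_i=1$) independently with probability $c\in(0,1)$, and negative observations are never labeled. We write $q=1-c$. The positive set $\mathcal P=\{i:Y_i=1\}$ is hidden, and the labeled set $\mathcal L=\{i:S_i=1\}$ is observed. Given $\mathcal P=A$, the labeled set has distribution
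$$R_A(L)=c^{|L|}q^{|A|-|L|},\qquad L\subseteq A .$$

### 2.2 Testing procedure

An *estimator* is any Markov kernel $K(A\mid L)$ that produces a set $\widehat{\mathcal P}\supseteq\mathcal L$. It may use the features, the model and $c$. A *statistic* is any real function $T(L,A)$. Those in our lower bounds depend only on the samples $(x_i)_{i\in L}$ and $(x_i)_{i\in A}$, as in [3].

Algorithm 1 of [3] computes $T_0=T(\mathcal L,\widehat{\mathcal P})$. It then relabels each element of $\widehat{\mathcal P}$ independently with probability $\widehat c=|\mathcal L|/(n\pi)$, where $\pi$ is the known class prior. Doing this $B$ times gives $T_1,\dots,T_B$, and SCAR is rejected if $\#\{l\geq 1:T_l\ge T_0\}/B<\alpha$.

To isolate the effect of estimating $\mathcal P$, we use the true $c$, let $B\to\infty$ and break ties at random. Thus, with $A=\widehat{\mathcal P}$ and $\omega$ uniform on $(0,1)$,
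$$\widehat p=R_A\{T(\cdot,A)>T_0\}+\omega\,R_A\{T(\cdot,A)=T_0\}.$$
If $\widehat{\mathcal P}$ is replaced by $\mathcal P$, then $\widehat p$ is uniform. Theorem 3 returns to the original algorithm.

## 3 The price of estimating the positive set

The price of $K$ at the model $y$ is
$$\kappa(K,y)=\sup_{T}\ \sup_{0<\alpha\le1}\ P(\widehat p\le\alpha)/\alpha .$$
It is the smallest factor by which p-values must be multiplied to be valid for all statistics. We call a set $E$ of pairs $(L,A)$ *$\alpha$-rare* if $R_A\{L:(L,A)\in E\}\le\alpha$ for every $A$. Part (i) of the following lemma adapts the maximal leakage bound of [7].

**Lemma 1.** *Let $m(L,A)=P(\mathcal L=L,\widehat{\mathcal P}=A)$, and for $m'\geq0$ let $\|m'\|=\sum_A\max_{L\subseteq A}m'(L,A)/R_A(L)$.*

*(i) For all $T$, $\alpha$ and $m'\ge0$, we have $P(\widehat p\le\alpha)\le\alpha\|m'\|+\sum_{L,A}(m-m')_+$.*

*(ii) $\kappa(K,y)=\|m\|$.*

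*(iii) If $E$ is $\alpha$-rare and $T=1_E$, then $\widehat p\le\alpha$ on $E$.*

*Proof.* Let $\varphi(L,A)$ be the conditional probability that $\widehat p\le\alpha$. Then $0\le\varphi\le1$ and $\sum_LR_A(L)\varphi(L,A)\le\alpha$ for every $A$, which gives (i). For (ii), let $L_A$ attain the maximum for $A$, and take $T=1\{L=L_A\}$ and $\alpha=\min(c,q)^n$. Then $\varphi(L_A,A)=\alpha/R_A(L_A)$, so (i) with $m'=m$ is an equality. Part (iii) is immediate. ∎

Part (i), and hence each of our upper bounds, also holds for the Monte Carlo p-value $(1+\#\{l\geq 1:T_l\ge T_0\})/(1+B)$.

## 4 Theoretical results

### 4.1 Separable classes

Suppose that $y=1_H$ for an unknown member $H$ of a known family $\mathcal H$. The positive set is then the *trace* $\mathcal P=\{i:x_i\in H\}$, and Lemma 1(ii) becomes
$$\kappa(K,\mathcal P)=\sum_Aq^{|\mathcal P|-|A|}\max_{L\subseteq\mathcal P}K(A\mid L).\tag{1}$$
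We study $\kappa_n(\mathcal H)=\sup_{x_1,\dots,x_n}\inf_K\max_{\mathcal P}\kappa(K,\mathcal P)$, where $\mathcal P$ runs over traces.

The main obstacle is that a small negative cluster looks exactly like a positive cluster that happened to receive no label. An estimator that keeps such clusters keeps the negative one. An estimator that removes them leaves suspiciously few unlabeled clusters.

**Lemma 2.** *Let $k\ge1$ and $\varepsilon\in(0,1)$. Suppose that there are arbitrarily large finite sets of points in which every $k$-element subset is exactly the part lying outside some $H\in\mathcal H$. Then there is $C=C(c,k,\varepsilon)$ such that, for all large $n$ and suitable features, every estimator satisfies*
$$P\big(\widehat p\le C(\log^2n/n)^k\big)\ge1-\varepsilon$$
*for some $H\in\mathcal H$ and some statistic.*

*Proof.* Put $\delta=\varepsilon/(6k)$ and $M=8k/(\delta^2\log(1/q))$. Let $b$ be the largest integer with $Q:=q^b\ge M\log^2n/n$, and set $N=\lfloor n/b\rfloor$ and $\mu=NQ$. For large $n$,
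$$b\le\frac{\log n}{\log(1/q)},\qquad Q\le\frac{M\log^2n}{qn},\qquad\mu\ge\frac{4k\log n}{\delta^2}.$$
Take $N+1$ points as in the assumption. Place a block of $b$ observations at each of the first $N$, and the remaining observations at the last one. For every set $J$ of $k$ blocks, some $H_J\in\mathcal H$ makes exactly these blocks negative.

Call a block *empty* if it is disjoint from $L$, and *kept* if it is contained in $A$. Consider three events:

- $E_1$: $|L|>c|A|+n^{2/3}$.
- $E_2$: at least $(1-\delta)N$ blocks are kept, but fewer than $(1-\delta)^2\mu$ are kept and empty.
- $E_3^J$: all blocks in $J$ are kept and empty.

Under $R_A$, the kept blocks are empty independently with probability $Q$. By the Hoeffding and Chernoff inequalities, the three events have $R_A$-probability at most $e^{-2n^{1/3}}$, $e^{-\delta^2\mu/4}\le n^{-k}$ and $Q^k$, respectively. Their union is therefore $3Q^k$-rare for large $n$.

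Now draw $J$ uniformly and generate the data from $H_J$. With probability tending to one, $|\mathcal L|\ge cn-n^{2/3}$ and at most $(1+\delta)\mu$ blocks are empty. Suppose that this holds and that $E_1$ and $E_2$ both fail. Then $n-|\widehat{\mathcal P}|\le2n^{2/3}/c\le\delta N$, so at least $(1-\delta)^2\mu$ blocks are kept and empty.

The likelihood of $J$ is $c^{|\mathcal L|}q^{n-kb-|\mathcal L|}$ if all its blocks are empty, and zero otherwise. Given $(\mathcal L,\widehat{\mathcal P})$, the set $J$ is thus uniform among the $k$-sets of empty blocks. For large $n$, the conditional probability of $E_3^J$ is at least
$$\left(\frac{(1-\delta)^2\mu-k}{(1+\delta)\mu}\right)^k\ge(1-3\delta)^k\ge1-\varepsilon/2 .$$
Hence $E_1\cup E_2\cup E_3^J$ has probability at least $1-\varepsilon$ for some $J$, and Lemma 1(iii) applies. ∎

Let $\mathfrak s$ be the supremum of all $N$ for which there are points $z_1,\dots,z_N$ and sets $H_1,\dots,H_N\in\mathcal H$ with $z_i\in H_j\iff i\ne j$. This is the star number centered at the all-positive labeling [8]. The upper bound below uses the closure algorithm and its minimal spanning sets [9].

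**Theorem 1.**

*(i) If $\mathfrak s=\infty$, then $\kappa_n(\mathcal H)\ge a\,n/\log^2n$ for large $n$, where $a=a(c)>0$.*

*(ii) If $\mathfrak s<\infty$, then $\kappa_n(\mathcal H)\le c^{-\mathfrak s}$ for all $n$.*

*(iii) For the orthants $\{x\in\mathbb R^d:x\le t\text{ coordinatewise}\}$, we have $\mathfrak s=d$ and $\liminf_n\kappa_n\ge\max(c,1/2)^{-d}$. In particular, $\kappa_n\to c^{-d}$ if $c\ge1/2$.*

*Proof.* Part (i) is Lemma 2 with $k=1$.

(ii) Let $\mathrm{cl}(L)$ be the intersection of all traces containing $L$ (all indices if there is none), and take $\widehat{\mathcal P}=\mathrm{cl}(\mathcal L)$. Let $A\subseteq\mathcal P$ be a possible value of this estimator, and let $L_0$ be a minimal set with closure $A$. By minimality, for each $j\in L_0$ some trace contains $L_0\setminus\{j\}$ but not $j$. Hence $|L_0|\le\mathfrak s$. Every $L$ between $L_0$ and $A$ has closure $A$, so
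$$P(\widehat{\mathcal P}=A)\ge c^{\mathfrak s}q^{|\mathcal P|-|A|}.$$
Summing over $A$ and using (1) proves the claim.

(iii) In the definition of $\mathfrak s$, each $z_j$ must strictly exceed all other points in some coordinate, so $\mathfrak s\le d$. The unit vectors $e_j$ give equality.

Take as features the points $ie_j$ with $1\le i\le\ell_j$, where $\sum_j\ell_j=n$ and all $\ell_j\to\infty$. For $m\in\{1,2,\dots\}^d$, let $\mathcal P_m$ be the trace of the orthant with corner $m$, and let $|m|=\sum_jm_j$. Put $\rho=1/\max(c,1/2)$.

For every bounded nondecreasing $g\ge0$ on the positive integers and every integer $a\geq0$,
$$\sum_{i\ge1}q^{i-a}g(i)\ge\rho\sum_{i=1}^ag(i).\tag{2}$$
By linearity it suffices to check $g(i)=1\{i>a-k\}$. The case $k\le0$ is trivial. For $k\ge1$, (2) reads $kcq^{k-1}\le\max(c,1/2)$. This is clear for $k=1$, and for $k\ge2$ the left side is at most $(1-1/k)^{k-1}\le1/2$.

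Fix $K$ and $A$. Let $a_j$ be the length of the longest initial segment of the $j$th axis contained in $A$, so that $|A|\ge\sum_ja_j$. The function $g_A(m)=\max_{L\subseteq\mathcal P_m}K(A\mid L)$ is nondecreasing in each coordinate. Applying (2) to each coordinate in turn gives
$$\sum_mq^{|m|-|A|}g_A(m)\ge\rho^d\sum_{m\le a}g_A(m)\ge\rho^d\sum_{m\le\ell}K(A\mid\mathcal P_m),$$
where the last step uses $\widehat{\mathcal P}\supseteq\mathcal L$. Now sum over $A$. The right side becomes $\rho^d\prod_j\ell_j$. By (1), the left side becomes
$$\sum_mq^{|m|-|\mathcal P_m|}\kappa(K,\mathcal P_m)\le\max_m\kappa(K,\mathcal P_m)\prod_j(\ell_j+q/c).$$
Letting $n\to\infty$ completes the proof. ∎

For example, with $c=1/2$ and a one-sided threshold on a single feature, doubling the p-value suffices, and no smaller constant works for all $n$.

### 4.2 Linearly separable classes

We use a theorem of Clarkson and Shor [10]. For $n$ points in general position in $\mathbb R^d$ and $r\ge1$, halfspaces cut off at most $C_d\,n^{\lfloor d/2\rfloor}r^{\lceil d/2\rceil}$ subsets of size at most $r$.

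**Theorem 2.** *Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, where $d\ge2$, and let $k=\lfloor d/2\rfloor$. There are $a,C>0$, depending only on $c$ and $d$, such that for large $n$*
$$a\,\frac{n^k}{(\log n)^{2k}}\le\kappa_n(\mathcal H)\le C\,n^k(\log n)^{d+1}.$$
*Moreover, the conclusion of Lemma 2 holds with this $k$.*

*Proof.* For the lower bound we use the classical moment curve $z_t=(t,t^2,\dots,t^d)$, $t=1,2,\dots$. If $|J|=k$, then $\prod_{j\in J}(t-j)^2-1/2$ is an affine function of $z_t$, and it is negative exactly for $t\in J$. So Lemma 2 applies.

For the upper bound, let $\mathcal T$ be the family of traces. Sauer's lemma gives $|\mathcal T|\le(n+1)^{d+1}$. Put $\tau=\lceil\log^2n\rceil$. Among all tuples $(A_1,\dots,A_m)$, $m\ge1$, of traces containing $L$, choose by a fixed rule one that minimizes
$$|A_1\cap\dots\cap A_m|+\tau m ,$$
and output its intersection $A$. For $L\subseteq\mathcal P$, comparison with the tuples $(\mathcal P)$ and $(A_1,\dots,A_m,\mathcal P)$ gives
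$$|\mathcal P|-|A|\ge\tau(m-1),\qquad|A\setminus\mathcal P|\le\tau.\tag{3}$$

By (1), the price is the sum of $q^{|\mathcal P|-|A|}$ over the possible outputs. Those with $m\ge2$ contribute at most $\sum_{m\ge2}|\mathcal T|^mq^{\tau(m-1)}=o(1)$. An output with $m=1$ is a trace. If $j=|\mathcal P|-|A|$, then (3) gives $j\ge0$ and $|A\triangle\mathcal P|\le j+2\tau$.

To count such traces, write $\bar x_i=(1,x_i)$ and
$$\mathcal P=\{i:f^T\bar x_i>0\},\qquad A=\{i:g^T\bar x_i>0\},$$
with all these products nonzero. The points $v_i=\bar x_i/(f^T\bar x_i)$ lie in the $d$-dimensional affine space $\{v:f^Tv=1\}$, and $A\triangle\mathcal P=\{i:g^Tv_i<0\}$. The finitely many strict inequalities involved survive a small perturbation of the $v_i$ into general position. By the Clarkson–Shor theorem, the outputs with $m=1$ contribute at most
$$\sum_{j\ge0}q^jC_d\,n^k(j+2\tau)^{\lceil d/2\rceil}=O\big(n^k(\log n)^{d+1}\big).\qquad∎$$

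This estimator also tracks the positive set when SCAR fails. Suppose that the positive observations are labeled independently, each with probability at least a fixed $e_0>0$. Since $\mathcal P\setminus\widehat{\mathcal P}$ contains no label, (3) gives
$$P(|\mathcal P\setminus\widehat{\mathcal P}|\ge\tau)\le\sum_{m\ge1}|\mathcal T|^m(1-e_0)^{\tau\max(1,m-1)}\to0 .$$
Thus the polynomial price is unavoidable even though, with high probability, $\mathcal P$ can be recovered up to $O(\log^2n)$ observations.

The failure does not come from conditioning on the features or from idealizing the p-value.

**Theorem 3.** *Fix $\pi,c,\alpha\in(0,1)$ and $B\ge1$. Run Algorithm 1 of [3] on $n$ iid observations, with its positive set replaced by an arbitrary estimator $\widehat{\mathcal P}_n\supseteq\mathcal L$. There is a sequence of statistics and of SCAR distributions on $\mathbb R^2$, with linearly separable classes, prior $\pi$ and labeling frequency $c$, for which the probability of rejection tends to one.*

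*If always $|\widehat{\mathcal P}_n|\ge\lfloor n\pi\rfloor$, as in [3], the statistic can be the absolute difference between the masses that the two empirical distributions give to a half-plane.*

*Proof.* Let $N=\lceil n/\log\log n\rceil$. Put mass $\pi/(N-1)$ on each $z_j=(j,j^2)$, $1\le j\le N$, and the remaining mass on $z_0=(0,-N^2)$. Under $P_J$, $1\le J\le N$, the negative half-plane is
$$\{(u,v):v-2Ju+J^2<1/2\},$$
which contains exactly $z_0$ and $z_J$. Let $n_j$ and $a_j$ count the observations at $z_j$ in the sample and in $A=\widehat{\mathcal P}_n$. Write $n_+=\sum_{j\ge1}n_j$, $a_+=\sum_{j\ge1}a_j$ and $b=n\pi/(N-1)\to\infty$. With probability tending to one, uniformly in $J$,
$$b/2\le n_J\le2b,\quad n_+\le n\pi+n^{2/3},\quad|\mathcal L|\ge cn_+-n^{2/3},\quad|\widehat c-c|\le n^{-2/5}.\tag{4}$$

Let $G_J$ be the event that $n_+-a_+\le2n^{2/3}/c$ and $a_J<n_J\le2b$. Let $P_*$ be the SCAR distribution with the same features and the same $c$ in which only $z_0$ is negative. The likelihood ratio of the data under $P_J$ to $P_*$ is at most $q^{-n_J}$. At most $2n^{2/3}/c$ of the events $G_J$ can occur together, so
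$$\frac1N\sum_JP_J(G_J)\le\frac{2q^{-2b}n^{2/3}}{cN}\to0 .$$
Choose $J$ with $P_J(G_J)\to0$. We may now assume that (4) holds and $G_J$ fails.

Let $T(L,A)=1$ if either of the following holds, and $T(L,A)=0$ otherwise:

- $L$ has more than $ca_++n^{2/3}$ elements away from $z_0$;
- $a_J\ge b/2$ and $L$ has no element at $z_J$.

By (4), $T_0=0$ would imply $G_J$, so $T_0=1$. For a resample, the first condition has vanishing probability by Hoeffding's inequality, and the second has probability at most $(1-\widehat c)^{b/2}\to0$. So $T_1=\dots=T_B=0$ with probability tending to one, and the algorithm rejects.

For the last claim, use the negative half-plane and let $t=a_0+a_J$. If $t<b/2$, then $n_+-a_+\le n^{2/3}+1+b/2$ and $a_J<n_J$, which implies $G_J$. Hence $t\ge b/2\to\infty$. The observed statistic is $t/|A|$. By the law of large numbers, each resampled statistic is $o_P(t/|A|)$. ∎

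### 4.3 Overlapping classes

**Assumption 1.** *The posterior is $y_\theta(x)=1/(1+e^{-x^T\theta})$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. The empirical distributions of the features converge weakly to a law $P_X$ with $EXX^T$ nonsingular, and $\sup_n n^{-1}\sum_{i\le n}|x_i|^3<\infty$.*

An intercept counts as one coordinate. The assumption holds almost surely for the Gaussian dataset Art1 of [3]. With $y=y_\theta(X)$ and $\psi=\psi_\theta(X)=X(1-y)/(1-cy)$, define
$$F_\theta=E[\psi\psi^Tcy(1-cy)],\qquad V_\theta=E[\psi\psi^Tcqy],\qquad D_\theta=\big(F_\theta^{-1/2}V_\theta F_\theta^{-1/2}\big)^{1/2}.$$
Here $F_\theta$ is the Fisher information of the PU data, and $V_\theta$ is the part of the score variance due to labeling. Since $q<1-cy<1$, the eigenvalues of $D_\theta$ lie in $(\sqrt q,1)$. Hence
$$\kappa_\theta:=\det(I+D_\theta)\in\big((1+\sqrt{1-c})^d,\ 2^d\big).$$
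For a sequence of estimators, let $\beta_n(\theta,\alpha)=\sup_TP_\theta(\widehat p\le\alpha)$.

**Theorem 4.** *Let Assumption 1 hold. In (ii) and (iii), let $\theta$ be an interior point of $\Theta$.*

*(i) There are estimators with $\beta_n(\theta,\alpha)\le\kappa_\theta\alpha+o(1)$, uniformly in $\theta\in\Theta$ and $\alpha$.*

*(ii) If some estimators satisfy $\limsup_n\beta_n(\theta+h/\sqrt n,\alpha)\le\kappa'\alpha$ for all fixed $h\in\mathbb R^d$ and $\alpha\in(0,1]$, then $\kappa'\ge\kappa_\theta$.*

*(iii) For $\alpha\in(0,1)$ and $d\ge d_0(c,\alpha)$, every sequence of estimators has $\limsup_n\beta_n(\theta+h/\sqrt n,\alpha)\ge1-\alpha$ for some $h$.*

For $c=1/2$ and five features with an intercept, the optimal factor already exceeds $24$.

We first fix notation, dropping the subscript $\theta$ where possible. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, let $\phi=\phi_I$, and let $v(r)$ be the volume of a ball of radius $r$. Put $y_i=y_\theta(x_i)$, $\xi_i=n^{-1/2}F^{-1/2}\psi(x_i)$ and $\eta_i=D^{-1}\xi_i$. Define the following functions of $(L,A)$:
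$$W=\sum_i\xi_i\,(1_L(i)-cy_i),\qquad Z=c\sum_i\xi_i\,(1_A(i)-y_i),$$
$$U=\sum_i\eta_i\,(1_L(i)-c1_A(i)),\qquad U^*=\sum_i\frac{q\,\eta_i}{1-y_i}\,(1_A(i)-y_i).$$
Then $W=Z+DU$. All coefficients are $O(|x_i|/\sqrt n)$, so the sums of their third and fourth powers vanish and Lyapunov's theorem applies.

The log-likelihood of $S_i$ has three bounded derivatives in $x_i^T\theta$, and $W$ is the normalized score. A Taylor expansion gives local asymptotic normality [11, Ch. 7]. That is, with $\theta(h)=\theta+F^{-1/2}h/\sqrt n$, under $P_\theta$,
$$W\Rightarrow\mathcal N(0,I),\qquad\frac{P_{\theta(h)}(\mathcal L)}{P_\theta(\mathcal L)}=\frac{\phi(W-h)}{\phi(W)}+o_P(1).\tag{5}$$
The two sequences of laws are contiguous, and the likelihood ratio is uniformly integrable. These facts also hold along convergent sequences $\theta_n$.

Our estimator reweights the conditional distribution of $\mathcal P$ by two factors. Let $\Sigma^*$ be the limiting covariance of $U^*(\mathcal P)$, and let $s,t$ be independent $\mathcal N(0,D(I+D)^{-1})$ vectors. Set
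$$g(u)=E\,e^{\mathrm i s^Tu+|s|^2/2}=\kappa_\theta^{1/2}e^{-u^TDu/2},\qquad f(u)=E\,e^{t^Tu-t^T\Sigma^*t/2},\qquad f_M=\min(f,M).$$
The factor $g$ shrinks $U$. The factor $f$ compensates, so that the law of $\mathcal L$ is nearly unchanged.

**Lemma 3.** *Let $C_\theta(L)=E_\theta[g(U)f_M(U^*)\mid\mathcal L=L]$, with $U,U^*$ evaluated at $(\mathcal L,\mathcal P)$. There are $\varepsilon_M\to0$ such that $\limsup_nE_{\theta_n}|C_{\theta_n}(\mathcal L)-1|\le\varepsilon_M$ whenever $\theta_n\to\theta\in\Theta$.*

*Proof.* The vectors $U$ and $U^*$ are uncorrelated, with limiting covariances $I$ and $\Sigma^*$. Since $E[Y_i-y_i\mid S_i]=(S_i-cy_i)(1-y_i)/(1-cy_i)$, they have the same conditional mean given $\mathcal L$, namely
$$u_0=\sum_i\frac{q\,\eta_i}{1-cy_i}(S_i-cy_i).$$
Let $\Sigma$ be its limiting covariance. Given $\mathcal L$, the $Y_i$ are independent. By the law of large numbers for the conditional covariance and Lyapunov's theorem, the conditional law of $(U-u_0,U^*-u_0)$ converges in probability to the centered normal law with covariance
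$$\begin{pmatrix}I-\Sigma&-\Sigma\\-\Sigma&\Sigma^*-\Sigma\end{pmatrix}.$$

If $(U,U^*)$ is exactly normal with this covariance and mean $(u_0,u_0)$, then Fubini's theorem gives
$$E\,g(U)f(U^*)=E\exp\big(\zeta^Tu_0-\zeta^T\Sigma\zeta/2\big),\qquad\zeta=t+\mathrm is .$$
The integrals converge absolutely because $Ee^{|s|^2/2}<\infty$. The law of $\zeta$ is invariant under multiplication by complex numbers of modulus one. By the mean value property of entire functions, the right side equals $1$.

The product $gf_M$ is bounded and continuous, and $u_0$ is tight, so $C(\mathcal L)\le1+o_P(1)$. Also $EC(\mathcal L)\to Ef_M(\gamma)$ with $\gamma\sim\mathcal N(0,\Sigma^*)$. This limit is continuous in $\theta$ and increases to $1$ with $M$, uniformly on $\Theta$ by Dini's theorem. The identity $E|C-1|=2E(C-1)_++1-EC$ finishes the proof. ∎

*Proof of Theorem 4(i).* Start from the minimizer over $\Theta$ of the convex function $\sum_i[\log(1+e^{x_i^T\theta})-x_i^T\theta S_i/c]$. Its gradient at the true parameter is $O_P(\sqrt n)$ and its Hessian is at least a constant times $nI$ on $\Theta$, so the minimizer is $\sqrt n$-consistent. One Fisher scoring step [11, Sec. 5.7] gives $\widehat\theta$ with $\sqrt nF^{1/2}(\widehat\theta-\theta)=W+o_P(1)$.

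As in multiple imputation [12], we draw first a parameter and then the missing classes. Draw $\vartheta\sim\mathcal N(\widehat\theta,F_{\widehat\theta}^{-1}/n)$ and output $A$ with probability
$$K_\vartheta(A\mid L)=P_\vartheta(\mathcal P=A\mid\mathcal L=L)\,g_\vartheta(U_\vartheta)\,f_{\vartheta,M}(U^*_\vartheta)\big/C_\vartheta(L).$$

By compactness, it suffices to consider a convergent sequence of true parameters, which we denote by $\theta$. Write $\vartheta=\theta(h)$. Given $\mathcal L$, the law of $h$ is within $o_P(1)$ of $\mathcal N(W,I)$ in total variation. Thus $P(|h|>r)\to\delta_r:=P(|\mathcal N(0,2I)|>r)$.

On $|h|\le r$, we approximate the joint density of $(\mathcal L,h,\widehat{\mathcal P})$ in $L^1$, successively, by
$$P_\theta(L)\phi(h-W)K_\vartheta(A\mid L),\qquad\phi(W)P_\vartheta(L)K_\vartheta(A\mid L),$$
$$\phi(W)\,g(U)\,f_{\vartheta,M}(U^*_\vartheta)\,P_\vartheta(\mathcal P=A)\,R_A(L).$$
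The first step costs $o(1)$, and so does the second by (5). The third costs at most $v(r)\varepsilon_M+o(1)$, by Lemma 3 and because $U_\vartheta-U\to0$ in $L^2(P_\vartheta)$. The last two steps are made for fixed $h$ and integrated using boundedness.

The inequality $|z+Du|^2+u^TDu\ge z^T(I+D)^{-1}z$ gives
$$\phi(W)g(U)\le\kappa_\theta\,\phi_{I+D}(Z),$$
and the right side does not depend on $L$. Lemma 1(i) therefore yields
$$\beta_n(\theta,\alpha)\le\kappa_\theta\alpha\int_{|h|\le r}E_\vartheta\big[\phi_{I+D}(Z)f_{\vartheta,M}(U^*_\vartheta)\big]dh+\delta_r+v(r)\varepsilon_M+o(1),$$
where $Z$ and $U^*_\vartheta$ are evaluated at $\mathcal P$.

Since $c\,\nabla_\theta y=cy(1-cy)\psi$, we have $E_\vartheta Z\to h$. So $(Z-h,U^*_\vartheta)$ converges under $P_\vartheta$ to a centered normal pair $(Z_\infty,U^*_\infty)$ whose law does not depend on $h$. The limit of the integral is at most
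$$E\Big[f(U^*_\infty)\int\phi_{I+D}(h+Z_\infty)\,dh\Big]=1 .$$
Taking first $r$ and then $M$ large makes the remainder arbitrarily small. Letting $M=M_n$ grow slowly enough proves (i). ∎

*Proof of Theorem 4(ii).* From now on, $W,Z,U$ are evaluated at $(\mathcal L,\widehat{\mathcal P})$.

*Step 1: reduction to a Gaussian problem.* Under $R_A$, the vector $U$ is centered with covariance $\Gamma(A)=cq\sum_{i\in A}\eta_i\eta_i^T$. By Chebyshev's inequality, there are $\delta_n\to0$ such that the set
$$E_0=\{\|\Gamma(L)/c-\Gamma(A)\|>\delta_n\}$$
is $o(1)$-rare and $P_\theta(\|\Gamma(\mathcal L)/c-I\|>\delta_n)\to0$. Call $A$ *regular* if $\|\Gamma(A)-I\|\le2\delta_n$. By contiguity, under every $P_{\theta(h)}$, with probability tending to one either $E_0$ occurs or $\widehat{\mathcal P}$ is regular.

Weak convergence to $\mathcal N(0,I)$ is uniform over convex sets [13]. So, by Lyapunov's theorem, the $R_A$-law of $U$ approaches $\mathcal N(0,I)$ uniformly over regular $A$ and over convex sets.

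Under the hypothesis of (ii), $E_0$ has vanishing probability. Call an open set $E\subset\mathbb R^{2d}$ *$\alpha$-small* if each section $\{u:(z+Du,u)\in E\}$ lies in a set of standard normal measure at most $\alpha$ that is convex or has a convex complement. For such $E$, the event that $A$ is regular and $(W,U)\in E$ is $(\alpha+o(1))$-rare. Lemma 1(iii) gives
$$\limsup_nP_{\theta(h)}\big((W,U)\in E\big)\le\kappa'\alpha .$$
The sets $\{|u|>M\}$ show that $U$ is tight. Along a subsequence, $(W,U)$ converges under $P_\theta$ to a law $\phi(w)\,dw\,k(du\mid w)$. By (5) and Le Cam's third lemma [11, Thm. 6.6], it converges under $P_{\theta(h)}$ to
$$\nu_h=\phi(w-h)\,dw\,k(du\mid w).$$
Hence $\nu_h(E)\le\kappa'\alpha$ for all $h$ and all $\alpha$-small $E$.

*Step 2: a reflection argument.* We reject when $w-h$ is close to $-u$. Fix $M>1$, let $\rho(u)$ be the radius of a ball of volume $\delta/\phi(u)$, and put
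$$E_h=\{(w,u):|u|<M,\ |w-h+u|<\rho(u)\}.$$
The $o(1)$ terms below refer to $\delta\to0$, and are uniform for fixed $M$.

For fixed $z$, the second condition reads $|(I+D)(u-u_1)|<\rho(u)$, where $u_1=(I+D)^{-1}(h-z)$. A nonempty section lies within $o(1)$ of $u_1$, and hence in an ellipsoid of volume $(1+o(1))\delta/(\kappa_\theta\phi(u_1))$ centered there. Therefore
$$\nu_h(E_h)\le(1+o(1))\,\delta\kappa'/\kappa_\theta.\tag{6}$$

For fixed $(w,u)$ with $|u|<M$, the values $h$ with $(w,u)\in E_h$ form a ball centered at $w+u$. The integral of $\phi(w-h)$ over this ball is $(1+o(1))\delta$. Integrating (6) over $|h|\le r+M+1$ and letting $\delta\to0$ gives
$$\int_{|w|\le r}k(|u|<M\mid w)\,dw\le\frac{\kappa'}{\kappa_\theta}\,v(r+M+1).$$

Let $\epsilon=P(|\mathcal N(0,I)|>M-1)$. Integrating $\nu_h(|u|>M-1)\le\kappa'\epsilon$ over the same ball gives
$$\int_{|w|\le r}k(|u|\ge M\mid w)\,dw\le\frac{\kappa'\epsilon}{1-\epsilon}\,v(r+M+1).$$
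The two left sides add up to $v(r)$. Letting $r\to\infty$ and then $M\to\infty$ yields $\kappa'\ge\kappa_\theta$. ∎

*Proof of Theorem 4(iii).* Let $t_\alpha$ be the upper $\alpha/3$ quantile of $\mathcal N(0,1)$, and let $\mathcal O=\{u:\sqrt d/2\le|u|\le2\sqrt d\}$. Let $E^h$ be the event that $E_0$ occurs, or that $A$ is regular and
$$U\notin\mathcal O\quad\text{or}\quad U^T(h-Z)>t_\alpha|h-Z| .$$
By the first two paragraphs of Step 1, which hold for any estimator, $E^h$ is $\alpha$-rare for large $d$ and $n$.

Let $\bar U=U$ if $U\in\mathcal O$, and let $\bar U$ be a fixed point of $\mathcal O$ otherwise. As above, $(W,\bar U)$ has limits $\nu_h=\phi(w-h)\,dw\,k(du\mid w)$ along a common subsequence. Up to vanishing probability, failure of $E^h$ puts $(W,\bar U)$ in the closed set
$$G_h=\{(w,u):u\in\mathcal O,\ u^T(h-w+Du)\le t_\alpha|h-w+Du|\}.$$

For $u\in\mathcal O$ and $\gamma\sim\mathcal N(0,I)$, we have $u^TDu\ge\sqrt q\,d/4$, while $u^T\gamma$ and $|\gamma+Du|$ are $O_P(\sqrt d)$ uniformly in $u$ and $D$. So for $d\ge d_0(c,\alpha)$ and all $(w,u)$,
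$$\int\phi(w-h)1_{G_h}(w,u)\,dh\le\alpha/3 .$$
Splitting according to whether $|w|\le r+M$, we obtain
$$\int_{|h|\le r}\nu_h(G_h)\,dh\le\frac\alpha3\,v(r+M)+v(r)P(|\gamma|>M)<\alpha\,v(r)$$
for suitable $M$ and $r$. Thus $\nu_h(G_h)<\alpha$ for some $h$, and Lemma 1(iii) completes the proof. ∎

## 5 Conclusions

In the models of Theorems 2 and 4, no estimator of the positive set retains the guarantee of [3] for all test statistics. Multiplying the p-value by the price restores it, asymptotically in the logistic case. We found the optimal factor exactly in the limit for the logistic model and for orthants with $c\ge1/2$, and up to logarithms for halfspaces. The correction also has a computational cost, since a Monte Carlo test at level $\alpha/\kappa$ needs about $\kappa/\alpha$ resamples. When this is too expensive, one has to restrict the statistic or change the resampling distribution, as in [4, 5]. The logarithmic factor in Theorem 2, and the best constant in Theorem 1(ii) for $c<1/2$, remain open.

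## References

[1] J. Bekker and J. Davis. Learning from positive and unlabeled data: a survey. *Machine Learning*, 109:719–760, 2020.

[2] C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.

[3] P. Teisseyre, K. Furmańczyk and J. Mielniczuk. Verifying the selected completely at random assumption in positive-unlabeled learning. arXiv:2404.00145, 2024.

[4] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50, 2022.

[5] R. Bhaduri, A. Bhattacharyya, R. F. Barber and L. Janson. Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281, 2025.

[6] R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

[7] A. R. Esposito, M. Gastpar and I. Issa. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777, 2019.

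[8] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. In *COLT*, 2024.

[9] D. Helmbold, R. Sloan and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[11] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[12] D. B. Rubin. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.

[13] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33:659–680, 1962.
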